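# From Succinctness to Speed: Applying Standard Quantum Gates to LIMDDs in Output-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LIMDD is a decision diagram for quantum states that subsumes both stabilizer states and edge-valued diagrams. It is tempting to read a bound on its size as a bound on simulation time. We show that the standard recursive algorithm does not justify this: it needs exponential time on a circuit whose diagrams never have more than four nodes per level.

We then give a deterministic algorithm that applies a gate in time polynomial in the sizes of the input and output diagrams. It handles *two-term gates*, which include all single-qubit gates with a bounded number of controls, Swap, and Pauli rotations of any weight. We also give output-polynomial transformations between LIMDDs and matrix product states (MPS).

Consequently, for a fixed qubit order, a circuit of two-term gates and computational-basis measurements can be simulated in polynomial time whenever each intermediate state is represented exactly by a polynomial-size LIMDD or a polynomial-size MPS. For such circuits, this contains both the Gottesman–Knill theorem and Vidal's theorem. We count arithmetic operations. For fixed algebraic gate sets such as Clifford+$T$, the simulation also uses polynomially many bit operations.

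## 1 Introduction

A data structure for quantum states gives a criterion for classical simulability once we know that small states are cheap to update. Vidal (2003) proved this for MPS: a circuit is easy to simulate if all its intermediate states have small bond dimension. The Gottesman–Knill theorem (Gottesman 1998) plays the same role for stabilizer states.

The LIMDD (Vinkhuijzen et al. 2023) was designed to combine stabilizer states with decision diagrams. Vinkhuijzen, Coopmans and Laarman (2024), whose paper we call *the map*, compared it with other representations. They found it more succinct than the diagrams ADD and SLDD$_\times$, and incomparable with MPS. They also showed that one Hadamard gate can enlarge it exponentially, and they used *rapidity* to compare algorithms in the presence of such blow-ups.

However, these results leave open what happens when the output is small. Polynomial runtimes were known for particular gates and for particular states, such as stabilizer states. To our knowledge, no algorithm was known to simulate a circuit efficiently on the sole promise that its LIMDDs stay small.

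In this work, we give such an algorithm for two-term gates (Def. 1). This class contains Hadamard, $T$, CNOT, CZ, Swap and Toffoli on arbitrary qubits. All our results concern exact representations in a fixed qubit order.

**Tractability.** In Sec. 3, we show that the usual dynamic programming can take exponential time although input and output have constant width. In Sec. 4, we replace it by an algorithm that is polynomial in input and output size. The main idea is that a unitary gate produces two linear combinations of the same two vectors. The tensor squares of these four vectors satisfy a linear relation, and Pauli operators commute when acting on tensor squares. As a result, polynomially many solved subproblems determine all the others by linear algebra over $\mathbb F_2$.

**Rapidity and simulation.** In Sec. 5, we deduce that, for two-term gates, LIMDD is at least as rapid as any representation that it matches in succinctness, provided that the competing algorithm reads its input and writes its output. We then give transformations between LIMDD and MPS. Together, these results simulate a circuit of two-term gates and computational-basis measurements in time polynomial in its size and in

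$$\max_t\ \min\{\text{LIMDD size of }\psi_t,\ \text{MPS size of }\psi_t\},$$

where $\psi_t$ ranges over the intermediate states.

The appendices contain the full proofs.

## 2 States, Gates and Data Structures

### 2.1 Quantum Information

We treat a vector $f\in\mathbb C^{2^n}$ as a function on $\{0,1\}^n$ and do not normalize it. Fixing a prefix $x$ of the variables gives the *subfunction* $f_x$.

For $p=(a,b)\in\mathbb F_2^{2k}$, let $\sigma_p=X^aZ^b$ be the corresponding Pauli string on $k$ qubits. These matrices are real and orthogonal, and they form a basis of all $2^k\times 2^k$ matrices. With $[(a,b),(a',b')]=a\cdot b'+a'\cdot b$, they satisfy

$$\sigma_p\sigma_q=\pm\sigma_{p+q},\qquad \sigma_p^\top\sigma_s\sigma_p=(-1)^{[p,s]}\sigma_s .$$

A *Pauli LIM* is a matrix $\lambda\sigma_p$ with $\lambda\in\mathbb C\setminus\{0\}$. Two vectors are *isomorphic* if a Pauli LIM maps one to the other.

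We write $\widehat f(s)=f^\top\sigma_s f$, without complex conjugation. The function $\widehat f$ depends linearly and injectively on the matrix $ff^\top$, and

$$\widehat{\sigma_p f}(s)=(-1)^{[p,s]}\,\widehat f(s). \tag{1}$$

**Definition 1 (Two-term gate).** Fix a constant $r\ge4$. A *two-term gate* is either

- (a) a Pauli rotation $\cos\theta\cdot I+i\sin\theta\cdot P$, where $P$ is a Hermitian Pauli string of any weight; or
- (b) a unitary $U$ on at most $r$ qubits for which there is a bit string $a$ such that $\langle y|U|y'\rangle=0$ unless $y+y'\in\{0,a\}$.

Type (b) includes diagonal gates, controlled single-qubit gates, Swap, iSwap and Fredkin. The qubits need not be adjacent.

### 2.2 Data Structures

Arithmetic, conjugation and comparisons on complex numbers have unit cost, except where we discuss bit operations.

**LIMDD.** The leaf represents the scalar $1$. An edge carries a Pauli LIM or $0$, and represents this label applied to the vector of its target. A node at level $k$ has a low edge $e_0$ and a high edge $e_1$ to level $k-1$, and represents $|0\rangle\otimes e_0+|1\rangle\otimes e_1$. We identify nodes and edges with their vectors.

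Let $\operatorname{width}(f)$ be the maximum, over $k$, of the number of isomorphism classes of nonzero $k$-qubit subfunctions of $f$.

**Fact 1 (Vinkhuijzen et al. 2023).** Nodes can be stored in a shared table with the following properties.

1. No two stored nodes are isomorphic, and every low edge has the identity as its label.
2. Given edges $e_0,e_1$, the procedure MakeEdge returns an edge for $|0\rangle\otimes e_0+|1\rangle\otimes e_1$.
3. One can decide whether two edges represent the same vector.

Both operations take time polynomial in $n$ and the size of the table. Furthermore, every stabilizer state has width $1$.

We keep all diagrams in this *reduced* form and discard unused nodes between operations. The diagram of $f$ then has one node per isomorphism class of nonzero subfunctions, so its size is polynomially related to $n\cdot\operatorname{width}(f)$.

From an edge $e$ we can read off edges for its subfunctions $e_0,e_1$. We can therefore evaluate amplitudes and find a nonzero one. By descending with the equality test, we can find a position where two unequal edges differ. Squared norms are computed bottom-up.

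We can also test two edges $e\neq0$ and $f$ for linear dependence. Find $x_1$ with $e(x_1)\ne0$, and compare $f$ with $\frac{f(x_1)}{e(x_1)}e$. If they differ at some position $x_2$, then evaluation at $x_1,x_2$ is injective on the span of $e$ and $f$.

**MPS.** An MPS gives each amplitude as a product $A_n^{x_n}\cdots A_1^{x_1}$ of matrices. Let $\chi(f)$ be the maximum, over $k$, of the dimension spanned by the $k$-qubit subfunctions of $f$. This is the least bond dimension of an MPS for $f$.

**Fact 2 (see Vidal 2003; Pérez-García et al. 2007).** The following take polynomial time on MPS over a fixed alphabet: addition, applying a product operator, fixing a variable, computing inner products, and minimizing the bond dimension. In particular, one can test for zero and find a nonzero amplitude.

## 3 Limits of Pair Caching

A Hadamard gate on the top qubit of $|0\rangle\varphi+|1\rangle\psi$ requires the sums $\varphi\pm\psi$. The standard algorithm computes each sum recursively and caches the pairs it has seen.

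Call two pairs of vectors *isomorphic* if a single Pauli LIM maps one pair to the other, possibly after exchanging its entries. An addition algorithm is *pair-caching* if it behaves as follows on input $(e,f)$. It may return at once if $e,f$ are linearly dependent, or if it has already handled an isomorphic pair. Otherwise, it recurses on both pairs of subfunctions of $(e,f)$, or of a pair isomorphic to $(e,f)$. The addition algorithm of Vinkhuijzen et al. (2023) is of this kind.

**Theorem 1.** For every $m$, there is a circuit of $O(m)$ two-term gates on $4m+3$ qubits with the following properties. On input $|0\cdots0\rangle$, all its states have width at most $4$. Its last gate is a Hadamard on the top qubit, for which every pair-caching addition algorithm makes at least $2^{m-1}$ calls.

In the construction, the subfunctions $\varphi_z$, $\psi_z$, $\varphi_z+\psi_z$ and $\varphi_z-\psi_z$ each stay in a single isomorphism class as $z$ varies. The four vectors need different Pauli LIMs, and no common one works.

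## 4 Output-Polynomial Tractability of Quantum Gates

We call an algorithm *output-polynomial* if its runtime is polynomial in the sizes of its input and its reduced output. Our central result concerns two sums computed together.

**Theorem 2.** Let $\kappa\in\mathbb C\setminus\{0,1\}$. Given LIMDDs for $n$-qubit vectors $\varphi$ and $\psi$, Alg. 1 computes LIMDDs for $\varphi+\psi$ and $\varphi+\kappa\psi$. If all four vectors have width at most $W\ge1$, it makes $O(n^{12}W^4)$ calls and runs in time polynomial in $n$ and $W$.

**Theorem 3.** Given a reduced LIMDD for an $n$-qubit state $\psi$ and a two-term gate $U$, a deterministic algorithm computes the reduced LIMDD for $U\psi$ in time polynomial in $n$, $\operatorname{width}(\psi)$ and $\operatorname{width}(U\psi)$.

| | Polynomial in input | Output-polynomial |
|---|---|---|
| ADD | yes | yes |
| SLDD$_\times$ | no | yes |
| LIMDD | no | **yes (Th. 3)** |
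| MPS | yes | yes |

*Table 1: Applying a two-term gate. The first column is from the map. Output-polynomiality for SLDD$_\times$ follows from the map's transformations to and from MPS. The bold entry is new.*

We now describe the algorithm. After a common Pauli LIM is factored out, a subproblem at level $k$ and its answer have the form

$$u+\gamma\sigma_pv=\lambda\sigma_qw,\qquad u+\kappa\gamma\sigma_pv=\lambda'\sigma_{q'}w', \tag{2}$$

where $u,v,w,w'$ are nodes. We call (2) a *solved instance* if $u$ and $\gamma\sigma_pv$ are linearly independent. Its *key* is $(u,v,w,w';\gamma^2,\lambda^2,\lambda'^2)$.

For any two vectors $f,g$, the cross terms cancel in

$$\kappa(f+g)(f+g)^\top-(f+\kappa g)(f+\kappa g)^\top=(\kappa-1)(ff^\top-\kappa gg^\top). \tag{3}$$

This motivates the following relaxation of (2).

**Definition 2 (Valid triple).** Let $K=(u,v,w,w';\alpha,\beta,\beta')$ be a key. A triple $(p,q,q')$ is *valid for $K$* if

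$$\kappa\beta\,(\sigma_qw)(\sigma_qw)^\top-\beta'(\sigma_{q'}w')(\sigma_{q'}w')^\top=(\kappa-1)\big(uu^\top-\kappa\alpha\,(\sigma_pv)(\sigma_pv)^\top\big). \tag{4}$$

By (3), the triple of a solved instance is valid for its key. We encode a triple as the vector

$$\tau(p,q,q')=(1,p)\otimes(1,q,q')\in\mathbb F_2^{(2k+1)(4k+1)}.$$

For each key $K$ it has met, the algorithm stores the span $V_K$ of the encodings of the instances it has solved recursively. For all other keys, $V_K=\{0\}$.

**Algorithm 1.** The procedure returns edges for $e+f$ and $e+\kappa f$. Lookup is specified in Lem. 2.

```
procedure Butterfly(e, f)
 1   if e = 0: return (f, κf)
 2   if f = c·e for a scalar c: return ((1+c)e, (1+κc)e)
 3   write e = g·u and f = g·γσ_p v        // u, v nodes; g a Pauli LIM
 4   for each stored key K = (u, v, w, w'; γ², β, β'):
 5       if Lookup(K, γ, p) returns (λ, q, λ', q'):
             return (g·λσ_q w, g·λ'σ_q' w')
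 6   for b = 0, 1:  (h_b, h'_b) := Butterfly(e_b, f_b)
 7   h := MakeEdge(h_0, h_1);  h' := MakeEdge(h'_0, h'_1)
 8   write h = g·λσ_q w and h' = g·λ'σ_q' w'
 9   K := (u, v, w, w'; γ², λ², λ'²);  add τ(p, q, q') to the span V_K
10   return (h, h')
```

*Proof sketch of Th. 2.* By (1), the Pauli strings enter (4) only through signs, and this makes validity a linear condition on $\tau$. For a new $p$, we can therefore solve $\tau(p,q,q')\in V_K$ for $(q,q')$ and obtain only valid triples. Validity forces $\sigma_qw$ and $\sigma_{q'}w'$ into the plane spanned by the two inputs. This leaves at most 16 candidates up to scalars, and two amplitudes suffice to check each one. Every call that recurses enlarges some $V_K$. A polynomial-method argument bounds the number of keys. ∎

Th. 3 follows because, for a two-term gate, both sums are pieces of the output state. Its width therefore controls both of them.

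## 5 Rapidity and Circuit Simulation

### 5.1 Rapidity from Succinctness

We recall two definitions from the map. A representation $D_1$ is *at least as succinct* as $D_2$ if every instance of $D_2$ has an at most polynomially larger instance of $D_1$ for the same state. An algorithm $A_1$ is *at least as rapid* as $A_2$ if, for every input of $A_2$, there is an input for the same state on which $A_1$ takes at most polynomially more time.

The map's sufficient condition for rapidity requires, besides succinctness, efficient transformations in both directions and runtime monotonicity. For LIMDD and two-term gates, these two requirements can be dropped.

**Theorem 4.** Let $D$ be any representation such that LIMDD is at least as succinct as $D$. Let $A$ be an algorithm that applies two-term gates to $D$ and whose runtime is at least the size of its input and of its output. Then the algorithm of Th. 3 is at least as rapid as $A$.

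### 5.2 Transformations between LIMDD and MPS

Since LIMDD and MPS are incomparable in succinctness, neither transforms to the other in time polynomial in the input. The size of the output is the only obstacle.

**Theorem 5.** A reduced LIMDD for an $n$-qubit state $\psi$ can be transformed into a minimal MPS for $\psi$, and conversely, in time polynomial in $n$, $\operatorname{width}(\psi)$ and $\chi(\psi)$.

### 5.3 Simulation of Circuits

Consider a circuit that starts in $|0^n\rangle$ and performs $N$ operations. Each is a two-term gate or a computational-basis measurement of one qubit, and may depend on earlier outcomes. A *run* fixes a sequence of outcomes of nonzero probability, and with it the states $\psi_0,\dots,\psi_N$.

**Theorem 6.** For a run of such a circuit, let

$$B=\max_{0\le t\le N}\min\{\operatorname{width}(\psi_t),\ \chi(\psi_t)\}.$$

A deterministic algorithm, which is not given $B$, follows the run in time polynomial in $n$, $N$ and $B$. It computes an exact LIMDD or MPS for every $\psi_t$, and the exact outcome probabilities of each measurement conditioned on the earlier outcomes. If the gate entries come from a fixed finite set of algebraic numbers, the number of bit operations is also polynomial in $n$, $N$ and $B$.

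Drawing each outcome with its computed probability samples a run. Measuring all qubits at the end, from top to bottom, increases neither width nor $\chi$, so this needs no further hypothesis.

Stabilizer circuits have $B=1$, and circuits of two-term gates that meet Vidal's hypothesis have polynomial $B$. The theorem also covers circuits that pass back and forth between states that are large as MPS and states that are large as LIMDDs.

## 6 Related Work

Knowledge compilation maps go back to Darwiche and Marquis (2002), and rapidity to Lai, Liu and Yin (2017). The map extended rapidity to non-canonical representations. Our transformation from MPS to LIMDD follows its top-down transformation from MPS to SLDD$_\times$, with a Pauli isomorphism test in place of the test for proportionality.

Vinkhuijzen et al. (2023) proved polynomial runtimes for several gates that cannot blow up a LIMDD, and for elementary Clifford gates on stabilizer states. Sanders et al. (2026) accelerated the computation of reduced nodes. Quist, de Colnet, Reps and Laarman (2026) studied larger label groups and classified gates by their cost in terms of the input size.

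The closest runtime guarantee is that of Quist, Coopmans and Laarman (2026). They bound the width by $O(2^t)$ for Clifford+$T$ circuits with $t$ $T$ gates. They pass from node counts to runtime on the ground that the recursive algorithms create only nodes of the output. Th. 1 shows that this inference fails for general circuits, although it does not contradict their bound in terms of $T$-count. Th. 3 supplies an algorithm for which the inference holds up to a polynomial, whatever the $T$-count. Our bit-length argument uses their idea of expressing edge labels as ratios of entries of the state.

For Boolean decision diagrams, Yoshinaka et al. (2012) showed that Apply is not linear in input plus output size. There, Apply is nevertheless quadratic in the input.

Several of our tools are borrowed. Storing a span of explored configurations underlies Tzeng's (1992) equivalence test for automata and the computation of affine and polynomial invariants (Karr 1976; Müller-Olm and Seidl 2004). The commutativity of the operators $P\otimes P$ is the basis of Bell sampling (Montanaro 2017). Tarabunga et al. (2024) write the Pauli coefficients of an MPS as another MPS, as we do in Lem. 5.

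## 7 Discussion

The map observed that more succinct representations are often also more rapid. For two-term gates, Table 1 explains this for ADD, SLDD$_\times$, LIMDD and MPS: the cost of a gate is, up to a polynomial, the cost of writing down its input and output. Any polynomial bound on the LIMDD widths along such a circuit now yields a polynomial-time simulation.

The results have limits. The exponents are large and we have not optimized them. The algorithms rely on exact equalities, so they say nothing about states that are only close to small diagrams. A general local gate is a product of a bounded number of two-term gates, but the hypothesis of Th. 6 must then also hold between the factors.

We leave open whether general local gates are output-polynomial without this extra hypothesis, and whether a single sum $\varphi+\psi$ is output-polynomial when no second combination is small. Larger label groups are another open case, because their tensor squares need not commute.

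## A Proofs of Sec. 3

*Proof of Th. 1.* From top to bottom, the registers are a qubit $c$, an $m$-qubit register $z$, a two-qubit tag $j\in\{1,2,3,4\}$, and $y=(y_1,y_2,y_3)\in\mathbb F_2^{3m}$. With $a$ ranging over $\mathbb F_2^m$, define the subspaces

$$L_1=\{(a,0,0)\},\quad L_2=\{(0,a,0)\},\quad L_3=\{(0,0,a)\},\quad L_4=\{(a,a,a)\}.$$

Let $\ell_j=|j\rangle\sum_{y\in L_j}|y\rangle$ and $\ell_1^z=|1\rangle\sum_a(-1)^{z\cdot a}|a,0,0\rangle$. Define $\varphi$ and $\psi$ by their subfunctions

$$\varphi_z=\ell_2+\ell_3+\ell_4,\qquad \psi_z=\ell_1^z-\ell_3+\ell_4 .$$

Here the subscript $0$ stands for $z=0^m$, and all $Z$ strings act on $y$. Checking each $L_j$ separately gives

$$\begin{aligned}
\psi_z&=Z^{(z,z,0)}\psi_0,\\
\varphi_z+\psi_z&=\ell_1^z+\ell_2+2\ell_4=Z^{(z,0,z)}(\varphi_0+\psi_0),\\
\varphi_z-\psi_z&=-\ell_1^z+\ell_2+2\ell_3=Z^{(z,0,0)}(\varphi_0-\psi_0).
\end{aligned}\tag{5}$$

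**The circuit.** It has four stages.

1. Prepare $|0\rangle(|2\rangle+|3\rangle+|4\rangle)+|1\rangle(|1\rangle-|3\rangle+|4\rangle)$ on $c$ and the tag, up to normalization, with $O(1)$ controlled single-qubit gates. Apply Hadamards to $z$.
2. Controlled on the tag being $j$, prepare the uniform superposition over $L_j$ with Hadamards and CNOTs.
3. For each $i\le m$, apply CCZ to $(c,z_i,y_{1,i})$ and to $(c,z_i,y_{2,i})$. The state is now proportional to $|0\rangle\varphi+|1\rangle\psi$.
4. Apply a Hadamard to $c$.

Each gate is a two-term gate on at most four qubits.

**The widths.** Every state of the circuit has the form

$$\sum_c|c\rangle\sum_{z\in C}|z\rangle\sum_j\beta_{c,j}\,|j\rangle\otimes Z^{M_cz}S_j .$$

Here $C$ is a coordinate subspace, $M_0,M_1$ are linear maps, and the $S_j$ are stabilizer states. For the last state, this is (5).

Once $c$ is fixed, changing a prefix of $z$ changes a nonzero subfunction only by a $Z$ string. So there are at most two classes per level above the tag, and at most four after its first qubit. Below the tag, every nonzero subfunction is isomorphic to a subfunction of some $S_j$. Since stabilizer states have width $1$, there are again at most four classes.

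**The pairs.** Suppose that $g=\lambda X^aZ^b$ maps $(\varphi_z,\psi_z)$ to $(\varphi_{z'},\psi_{z'})$. The supports of these vectors do not depend on $z$. Translation by $a$ therefore preserves both supports, and also their two set differences, which are the supports of $\ell_1$ and $\ell_2$. Hence $a$ vanishes on the tag, and its $y$-part lies in $L_1\cap L_2=\{0\}$.

Thus $g$ is diagonal. Since it fixes $\varphi_z$, it equals $1$ on the supports of $\ell_2,\ell_3,\ell_4$. The $y$-part of $b$ is then orthogonal to $L_2+L_3+L_4=\mathbb F_2^{3m}$, so it vanishes. It follows that $g$ is constant on the support of $\ell_1$. So $\ell_1^{z'}$ is proportional to $\ell_1^z$, and $z=z'$.

If we also allow the two entries to be exchanged, each isomorphism class contains at most two of the pairs. There are therefore at least $2^{m-1}$ classes.

**The calls.** Each pair $(\varphi_z,\psi_z)$ is linearly independent, and hence so is the pair at every prefix of $z$. The first call on a class of independent pairs must recurse. Moreover, isomorphic pairs have the same two classes of child pairs. By induction on the length of the prefix, the class of every $(\varphi_z,\psi_z)$ receives a call. ∎

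## B Proofs of Sec. 4

### B.1 Two Sums at Once

We derive Th. 2 from Lemmas 1–3, which follow its proof.

*Proof of Th. 2.* We maintain two invariants: every call returns the correct vectors, and every $V_K$ is spanned by encodings of triples valid for $K$. Lines 1 and 2 are plainly correct, and line 5 is correct by Lem. 2. Lines 6 and 7 are correct by induction. On line 8, $h$ and $h'$ are nonzero because $e,f$ are independent. So we have a solved instance, and by (3) line 9 preserves the second invariant.

Call an invocation a *miss* if it reaches line 6. Each miss strictly enlarges the space $V_K$ on line 9. To see this, note that the recursive calls change only spaces at lower levels. If $\tau(p,q,q')$ were already in $V_K$, it would have been there on line 5, and Lookup would have succeeded by Lem. 2. Hence a key at level $k$ accounts for at most $(2k+1)(4k+1)$ misses.

The arguments of every call are $(\varphi_x,\psi_x)$ for some prefix $x$. The nodes $u,v,w,w'$ of a key are therefore isomorphic to subfunctions of $\varphi$, $\psi$, $\varphi+\psi$ and $\varphi+\kappa\psi$, respectively. By Fact 1, there are at most $W^4$ such quadruples per level. By Lem. 3, there are at most $(2k+1)^9W^4$ keys at level $k$.

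Summing over the levels gives $O(n^{12}W^4)$ misses. Each miss makes two calls, and other invocations make none. Every call performs at most one Lookup per stored key, and only nodes of the two outputs are added to the table. The total time is thus polynomial in $n$ and $W$. ∎

**Lemma 1.** If $\tau(p,q,q')$ lies in the span of the encodings of triples valid for $K$, then $(p,q,q')$ is valid for $K$.

*Proof.* By (1), equation (4) holds if and only if, for every $s\in\mathbb F_2^{2k}$,

$$\kappa\beta\,\widehat w(s)(-1)^{[q,s]}-\beta'\,\widehat{w'}(s)(-1)^{[q',s]}=(\kappa-1)\big(\widehat u(s)-\kappa\alpha\,\widehat v(s)(-1)^{[p,s]}\big). \tag{6}$$

Fix $s$, and put $t=[p,s]$, $y=[q,s]$ and $y'=[q',s]$. Then (6) reads

$$A(-1)^y+A'(-1)^{y'}=C_t,$$

where $A,A',C_0,C_1$ depend only on $K$ and $s$. For each $t\in\mathbb F_2$, let $F_t\subseteq\mathbb F_2^2$ be the set of solutions $(y,y')$.

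If $F_t$ has at least three points, then two of them differ only in $y$ and two differ only in $y'$. This forces $A=A'=0$, so $F_t$ has four points. Every subset of $\mathbb F_2^2$ of size $0$, $1$, $2$ or $4$ is the common zero set of a family of affine functions. Let $\mathcal L_t$ be such a family for $F_t$.

Equation (6) now holds at $s$ if and only if, over $\mathbb F_2$,

$$([p,s]+t+1)\cdot\ell([q,s],[q',s])=0\qquad\text{for all }t\in\mathbb F_2,\ \ell\in\mathcal L_t .$$

Each left-hand side is an affine function of $p$ times an affine function of $(q,q')$. It is therefore a linear function of $\tau(p,q,q')$. So a triple is valid exactly when its encoding lies in a fixed linear subspace. ∎

**Lemma 2 (Lookup).** Let $K=(u,v,w,w';\gamma^2,\beta,\beta')$, and let $V_K$ be spanned by encodings of valid triples. Suppose that $u$ and $\gamma\sigma_pv$ are linearly independent. There is a polynomial-time procedure that either fails or returns $(\lambda,q,\lambda',q')$ satisfying (2). It succeeds whenever (2) has a solution with $\tau(p,q,q')\in V_K$.

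*Proof.* For fixed $p$, the encoding $\tau$ is an affine function of $(q,q')$. Gaussian elimination therefore computes the affine space

$$\mathcal A=\{(q,q'):\tau(p,q,q')\in V_K\}.$$

If $\mathcal A$ is empty, the procedure fails. Otherwise, let $\mathcal A_0$ be its space of directions, and let $E$ be the plane spanned by $u$ and $\sigma_pv$.

**All candidates lie in $E$.** By Lem. 1, every $(q,q')\in\mathcal A$ satisfies (4). The right-hand side of (4) has rank two and column space $E$. The column space of the left-hand side is contained in the span of $\sigma_qw$ and $\sigma_{q'}w'$. This span must then equal $E$.

**There are few candidates.** Consider the set of pairs of lines

$$\mathcal O=\{(\mathbb C\sigma_qw,\ \mathbb C\sigma_{q'}w'):(q,q')\in\mathcal A\}.$$

The group $\mathcal A_0$ acts transitively on $\mathcal O$ by $(d,d')\cdot(L,L')=(\sigma_dL,\sigma_{d'}L')$.

Suppose that at least two different lines occur as first components. They span $E$, so each of the matrices $\sigma_d$ maps $E$ to itself. These matrices induce a subgroup of $\mathrm{PGL}(E)\cong\mathrm{PGL}_2(\mathbb C)$ in which every element squares to the identity. Such a subgroup has order at most four. Hence at most four lines occur as first components. The same holds for the second components, so $|\mathcal O|\le16$.

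**The candidates can be listed and checked.** As in Sec. 2.2, find positions $x_1,x_2$ such that evaluation at these positions is injective on $E$. Vectors and lines in $E$ can then be compared through two amplitudes.

Start from any point of $\mathcal A$ and run a breadth-first search whose moves add basis vectors of $\mathcal A_0$. Keep one representative $(q,q')$ for each pair of lines found. This lists $\mathcal O$ in polynomial time. For each representative, test whether $\sigma_qw$ is proportional to $u+\gamma\sigma_pv$ and $\sigma_{q'}w'$ is proportional to $u+\kappa\gamma\sigma_pv$. If both tests pass, return the representative with the two proportionality factors. If no representative passes, fail.

A returned answer satisfies (2), because all four vectors lie in $E$. Conversely, if (2) has a solution with $(q,q')\in\mathcal A$, then its pair of lines belongs to $\mathcal O$, and the representative of that pair passes the tests. ∎

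**Lemma 3.** For fixed $\kappa$ and fixed nodes $u,v,w,w'$ at level $k$, the solved instances have at most $(2k+1)^9$ different keys.

*Proof.* Take solved instances $I_1,\dots,I_M$ with pairwise different keys, and consider one of them, $I_i$.

In the basis $u,\gamma\sigma_pv$, the vectors $\sigma_pv$, $\sigma_qw$ and $\sigma_{q'}w'$ are proportional to $(0,1)$, $(1,1)$ and $(1,\kappa)$. Their tensor squares are then proportional to $(0,0,1)$, $(1,1,1)$ and $(1,\kappa,\kappa^2)$ in the corresponding basis of symmetric tensors. These are linearly independent because $\kappa\ne1$. Hence the functions $\widehat{\sigma_pv}$, $\widehat{\sigma_qw}$ and $\widehat{\sigma_{q'}w'}$ are linearly independent. Choose $s_1,s_2,s_3$ at which their values form an invertible $3\times3$ matrix.

Equation (6) at $s_1,s_2,s_3$ is now a linear system with a unique solution $(\alpha,\beta,\beta')$. The system depends on $(p,q,q')$ only through the nine bits

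$$[p,s_l],\quad[q,s_l],\quad[q',s_l]\qquad(l=1,2,3).$$

Let $\Phi_i(p,q,q')\in\mathbb F_2$ indicate that these nine bits have the same values as in $I_i$. If $\Phi_i$ equals $1$ on the triple of $I_j$, then the scalars in the key of $I_j$ solve the same system, so $j=i$. Since $\Phi_i$ does equal $1$ on the triple of $I_i$, the functions $\Phi_1,\dots,\Phi_M$ are linearly independent over $\mathbb F_2$.

Each $\Phi_i$ is a product of three affine functions of $p$, three of $q$ and three of $q'$. Such products span a space of dimension at most $(2k+1)^9$, which bounds $M$. ∎

### B.2 From Two Sums to Gates

*Proof of Th. 3.* Let $W=\max\{\operatorname{width}(\psi),\operatorname{width}(U\psi)\}$.

**Unitary $2\times2$ matrices.** Let $\begin{pmatrix}a&b\\c&d\end{pmatrix}$ be unitary. From LIMDDs for $f$ and $g$, we can compute $af+bg$ and $cf+dg$ in time polynomial in $n$ and the four widths. If the matrix is diagonal or antidiagonal, this only changes root labels. Otherwise all its entries are nonzero, and $\kappa=ad/(bc)$ is neither $0$ nor $1$. We then apply Th. 2 to $af$ and $bg$, noting that $af+\kappa bg=\frac ac(cf+dg)$.

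**Gates of type (a).** We have

$$U\psi=\cos\theta\,\psi+i\sin\theta\,P\psi,\qquad PU\psi=i\sin\theta\,\psi+\cos\theta\,P\psi .$$

Pauli strings preserve width, so all four vectors have width at most $W$. The previous step applies.

**Gates of type (b).** Let $a$ now denote the bit string from Def. 1. If $a=0$, the gate is diagonal and Lem. 4 below applies. Otherwise, let $P=X^a$, and let $\Pi_y$ project the gate's qubits onto the value $y$. Then

$$\begin{pmatrix}\Pi_yU\psi\\ \Pi_yPU\psi\end{pmatrix}=\begin{pmatrix}U_{y,y}&U_{y,y+a}\\ U_{y+a,y}&U_{y+a,y+a}\end{pmatrix}\begin{pmatrix}\Pi_y\psi\\ \Pi_yP\psi\end{pmatrix}.$$

The gate $U$ is block diagonal and this matrix is one of its blocks, so the matrix is unitary. By Lem. 4, all four vectors have width at most $2^rW$, and the two on the right can be computed efficiently. We thus obtain $\Pi_yU\psi$ for each of the at most $2^r$ values of $y$.

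It remains to add these pieces, which we do one at a time. Suppose that $f=\sum_{y'<y}\Pi_{y'}U\psi$ has been computed, and let $g=\Pi_yU\psi$. Each of $f$, $g$, $f+g$ and $f-g$ results from applying a diagonal operator on the gate's qubits to $U\psi$. By Lem. 4, each has width at most $2^rW$. So Th. 2 with $\kappa=-1$ computes $f+g$ in polynomial time. ∎

**Lemma 4.** Let $D$ be a diagonal operator, not necessarily invertible, on a set $Q$ of $\rho$ qubits. Then $\operatorname{width}(D\psi)\le2^\rho\operatorname{width}(\psi)$. The LIMDD for $D\psi$ can be computed in time polynomial in $n$, $2^\rho$ and $\operatorname{width}(\psi)$.

*Proof.* View $D$ as a function on $\mathbb F_2^Q$. For a partial assignment $z$, let $z|_Q\in\mathbb F_2^Q$ list its bits on $Q$, with $0$ in unassigned positions. For each node $v$ and each $t\in\mathbb F_2^Q$, define

$$v^t(z)=v(z)\,D(t+z|_Q).$$

If $\psi_x=\lambda X^aZ^bv$, then substitution gives

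$$(D\psi)_x=\lambda X^aZ^bv^t\qquad\text{with } t=x|_Q+a|_Q .$$

This proves the bound on the width. The same substitution expresses each nonzero child of $v^t$ as a known Pauli LIM applied to some $(v')^{t'}$, where $v'$ is a child node of $v$. Hence MakeEdge constructs edges for all the vectors $v^t$ bottom-up. ∎

## C Proofs of Sec. 5

### C.1 Rapidity

*Proof of Th. 4.* Suppose that $A$ takes time $t$ to apply $U$ to a representation of $\psi$. Its input and output then have size at most $t$. By succinctness, $\psi$ and $U\psi$ have LIMDDs of size polynomial in $t$. So $n$ and both widths are polynomial in $t$. On the reduced LIMDD of $\psi$, the algorithm of Th. 3 therefore takes time polynomial in $t$. ∎

### C.2 Transformations

*Proof of Th. 5.* **From LIMDD to MPS.** We process the nodes bottom-up. Given minimal MPS for the children of a node $v$, apply the edge labels, form $|0\rangle\otimes e_0+|1\rangle\otimes e_1$, and minimize. Finally, apply the root label.

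Each node is isomorphic to a subfunction of $\psi$. Neither Pauli LIMs nor passing to a subfunction increase $\chi$. So every MPS we construct has bond dimension at most $2\chi(\psi)$.

**From MPS to LIMDD.** We recurse on subfunctions, each of which is an MPS of bond dimension at most $\chi(\psi)$. Zero vectors and scalars are converted directly. For any other subfunction $f$, we use Lem. 5 below to compare it with those already converted at its level. If $f$ is isomorphic to one of them, we return that edge multiplied by the isomorphism. Otherwise, we convert $f_0$ and $f_1$ and call MakeEdge. The latter case occurs at most $\operatorname{width}(\psi)$ times per level. ∎

**Lemma 5.** Given nonzero MPS $f$ and $g$ on $k$ qubits, one can find $\lambda$ and $q$ with $f=\lambda\sigma_qg$, or determine that none exist, in polynomial time.

*Proof.* If $g$ has matrices $A_j^b$, then $\widehat g$ is an MPS over a four-letter alphabet. At site $j$, the letter $\xi\in\mathbb F_2^2$ has the matrix

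$$\sum_{b,b'}(\sigma_\xi)_{b,b'}\,A_j^b\otimes A_j^{b'} .$$

The same holds for $\widehat f$. Since $ff^\top$ determines $f$ up to sign, equation (1) shows that $f$ is proportional to $\sigma_qg$ if and only if

$$\widehat f(s)=\mu\,(-1)^{[q,s]}\,\widehat g(s)\quad\text{for some }\mu\ne0\text{ and all }s. \tag{7}$$

We first find points $s_0,\dots,s_d$ in the support of $\widehat g$ whose affine hull contains that support. Start with any support point. For each equation $\ell(s)=0$ in a basis of the equations of the current hull, test whether the MPS $\widehat g(s)\,(1-(-1)^{\ell(s)})$ is zero. If it is not, a nonzero position enlarges the hull. This happens at most $2k$ times.

Next, compute the ratios $\rho_j=\widehat f(s_j)/\widehat g(s_j)$. Reject unless they are nonzero and equal up to sign. The conditions

$$(-1)^{[q,\,s_j+s_0]}=\rho_j/\rho_0\qquad(j=1,\dots,d)$$

form a linear system for $q$ over $\mathbb F_2$. Reject if it has no solution. Otherwise, take any solution $q$ and test directly whether $f$ is proportional to $\sigma_qg$.

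For completeness of this test, suppose that some $q^*$ satisfies (7). Then $q^*$ solves the system. So $[q+q^*,s]$ is constant on $s_0,\dots,s_d$, and hence on the support of $\widehat g$. Therefore $q$ satisfies (7) as well. ∎

### C.3 Simulation

*Proof of Th. 6.* A two-term gate and its inverse are each a sum of at most $c=2^{r+1}$ product operators. Hence

$$\chi(\psi)/c\le\chi(U\psi)\le c\,\chi(\psi). \tag{8}$$

The algorithm keeps a guess $B'$, initially $1$. It holds $\psi_t$ either as a LIMDD of width at most $B'$ or as an MPS of bond dimension at most $B'$. Assume first that $B'\ge B$. We show how to obtain such a representation of $\psi_{t+1}$ in time polynomial in $n$ and $B'$.

- **The state is an MPS.** Apply the gate or projector and minimize. The bond dimension is at most $cB'$. If it exceeds $B'$, then $\operatorname{width}(\psi_{t+1})\le B$, and we convert by Th. 5.
- **The state is a LIMDD and the operation is a measurement.** Apply the projector by Lem. 4. The width is at most $2B'$. If it exceeds $B'$, then $\chi(\psi_{t+1})\le B$, and we convert by Th. 5.
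- **The state is a LIMDD and the operation is a gate.** Run the algorithm of Th. 3 for the time that suffices when the output has width at most $B'$. If no such output appears, then $\chi(\psi_{t+1})\le B$, and so $\chi(\psi_t)\le cB$ by (8). Convert $\psi_t$ to an MPS by Th. 5, apply the gate, and minimize.

The probability of an outcome with projector $\Pi$ is $\|\Pi\psi_t\|^2/\|\psi_t\|^2$. It can be computed efficiently in either representation.

For an arbitrary guess $B'$, we run the step with the time limit just established. If it does not produce a representation within the bound $B'$, we double $B'$ and repeat the step. All subroutines are exact, so any representation they produce is correct. We double only when $B'<B$. Hence $B'<2B$ throughout, and the total time is polynomial in $n$, $N$ and $B$.

**Bit operations.** Suppose that the gate entries come from a fixed finite set of algebraic numbers. We work in the number field generated by these entries, their complex conjugates and $i$. We do not renormalize after measurements. Every gate has at most two nonzero entries per row. The amplitudes of each $\psi_t$ therefore have $O(N)$ bits over a common denominator. The same holds for the auxiliary vectors in the proof of Th. 3, whose amplitudes are fixed multiples of those of $\psi_t$ or $\psi_{t+1}$.

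By Fact 1, every node has amplitude $1$ at $0\cdots0$. The scalar $\lambda$ of an edge $\lambda\sigma_pv$ is thus an amplitude of that edge, and each amplitude of $v$ is, up to sign, a ratio of two amplitudes of that edge. It follows that all labels and keys, including the labels built in Lem. 4, have $O(N)$ bits. Squared norms have $O(N+n)$ bits.

When minimizing an MPS, we choose the basis at each cut among the subfunctions themselves. By Cramer's rule, the matrix entries are then ratios of minors of amplitude matrices. These minors have order $O(B)$, so the entries have polynomial bit length. Between two such minimizations, we use only matrix products and Gaussian elimination of polynomial size. Over a fixed number field, these take polynomially many bit operations. ∎
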